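# Secant Polymatrix Competitive Gradient Descent: Optimal Rates for Arbitrarily Strong Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Competitive gradient methods are designed to make the cost of solving a game independent of how strongly its players compete. For polymatrix competitive gradient descent (PCGD), such a guarantee is known only near a stable equilibrium. We determine what is possible globally. We consider $n$-player games with $d$ parameters whose game Hessian has symmetric part between $\mu I$ and $\kappa\mu I$, with no bound on its antisymmetric part and no higher-order smoothness constant. We introduce secant PCGD, which fits a zero-sum polymatrix game to gradient differences along a random basis. It reaches relative accuracy $\varepsilon$ in $O(\kappa\log(d\kappa)\log(1/\varepsilon))$ rounds of gradient queries. In high dimension this is optimal up to a constant, including the factor $\log d$, even for two-player zero-sum games and algorithms that see derivatives of every order. Randomness is essential: deterministic algorithms with polynomially many queries per round need $\widetilde\Theta(\kappa^{2/3}d^{1/3})$ rounds for constant accuracy.

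## 1 Introduction

**Competitive optimization** asks for an equilibrium of several agents, each minimizing a loss that depends on the strategies of all. Its analogue of the Hessian splits as $H=S+A$. The symmetric part $S$ plays the role of curvature, and the antisymmetric part $A$ measures competition. Explicit methods such as extragradient [3, 4] must shorten their steps as $A$ grows.

**Competitive gradient descent and its polymatrix extension.** Schäfer and Anandkumar [2] proposed to avoid this by solving a regularized bilinear game at every step. Ma, Letcher, Schäfer, Shi and Anandkumar [1] extended the method to $n$ players by keeping only pairwise interactions. Their algorithm, PCGD, converges locally to stable equilibria with a step size that depends only on $\|S\|$. The size of the region of convergence is not controlled. They also ask whether a polymatrix model remains adequate when higher-order interactions are strong.

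**Can the interactions be removed from a global rate?** Existing global bounds pay for nonlinear interactions. The optimal first-order bounds for saddle-point problems grow linearly with the coupling constant [5]. Newton-type and tensor methods [6, 7] depend on Lipschitz constants of $H$ or of its derivatives, and inexact versions also need a bound on the error in $H$ [8]. Cutting-plane methods take a number of iterations polynomial in $d$. We ask how many rounds of queries are needed when only $S$ is bounded.

**Our contributions.** Write $\kappa$ for the ratio of the upper and lower bounds on $S$.

- We give a randomized variant of PCGD that converges globally in $O(\kappa\log(d\kappa)\log(1/\varepsilon))$ rounds. Its step size and rate involve no bound on $A$ and no modulus of continuity of $H$, even inside a logarithm. It uses only gradients, and it also covers constrained and merely monotone games.
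- We prove a matching lower bound of $\Omega(\kappa\log d\log(1/\varepsilon))$ rounds in high dimension. Arbitrarily strong competition therefore costs a factor of order exactly $\log d$ over the classical rate for $\|H\|=O(\|S\|)$. The bound allows derivatives of all orders. So, for strongly monotone games, full multilinear models cannot improve the worst-case order achieved by polymatrix models.
- We show that the deterministic complexity is $\kappa^{2/3}d^{1/3}$ up to a logarithmic factor. For constant $\kappa$, this separates randomized from deterministic algorithms exponentially. A separation of this size is known for the query complexity of nonsmooth nonconvex optimization [19]. Ours concerns rounds and occurs in well-conditioned monotone games.

**Sources of the techniques.** That $S$ constrains the variation of $A$ is the principle behind Korn's inequality and John's rigidity theorem [9]. The classical case $S=0$ appears for games in [20], and second-difference estimates for related vector fields go back to Reimann [12]. Kalton [10] proved that near-isometries of a ball are close to isometries with a loss of order $\log d$, which examples of Matoušková [11] show to be sharp. Theorem 3 below is an infinitesimal counterpart of Kalton's theorem, and our randomized lower bound uses a similar slow twist across scales.

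The correction step is that of [3, 6]. Hidden chains of random directions are standard in lower bounds [13, 14, 7], as is the underlying bilinear chain [15]. The deterministic algorithm uses the mistake-counting view of quasi-Newton updates from [16].

## 2 Secant Polymatrix Competitive Gradient Descent

**Setting and notation.** Player $i$ minimizes a $C^2$ loss $L^i:\mathbb R^d\to\mathbb R$ over $\theta^i\in K_i$. Here $K_i\subseteq\mathbb R^{d_i}$ is nonempty, closed and convex, $K=\prod_iK_i$, and $d=\sum_id_i$. We write
$$\xi=(\nabla_1L^1,\dots,\nabla_nL^n),\qquad H=\nabla\xi,\qquad S=\tfrac12(H+H^\top),\qquad A=\tfrac12(H-H^\top).$$
For $0\le\mu\le\beta$ with $\beta>0$, let $\mathcal G(\mu,\beta)$ be the class of games with
$$\mu I\preceq S(\theta)\preceq\beta I\qquad\text{for all }\theta\in\mathbb R^d,$$
and put $\kappa=\beta/\mu$. The Nash equilibria of such a game are the points $\theta^*\in K$ with $\langle\xi(\theta^*),z-\theta^*\rangle\ge0$ for all $z\in K$. If $\mu>0$, there is exactly one.

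The upper bound on $S$ follows from single-agent smoothness. If $S\succeq0$ and $\|\nabla_{ii}L^i\|\le\beta_0$ for all $i$, the triangle inequality for the seminorm defined by $S$ gives $S\preceq n\beta_0I$.

We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letters $c,C$ denote positive absolute constants.

**The secant polymatrix approximation.** Given a center $\theta_0$, a radius $r$ and an orthonormal basis $Q=(q_1,\dots,q_d)$, define
$$\widehat H(Q)=\sum_{j=1}^d\frac{\xi(\theta_0+rq_j)-\xi(\theta_0-rq_j)}{2r}\,q_j^\top. \tag{1}$$
Call a matrix *zero-sum polymatrix* if it is antisymmetric and its diagonal player blocks vanish. Let $\Pi$ be the Frobenius-orthogonal projection onto these matrices. It antisymmetrizes and deletes the diagonal blocks, so $\|\Pi M\|\le2\|M\|$.

For a zero-sum polymatrix $\widehat A$, the *local game* at $\theta$ is
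$$\min_{y^i\in K_i}\ \Big\langle y^i-\theta^i,\ \xi^i(\theta)+\sum_{j\ne i}\widehat A_{ij}(y^j-\theta^j)\Big\rangle+\frac1{2\eta}|y^i-\theta^i|^2,\qquad i=1,\dots,n. \tag{2}$$

**Proposition 1.** *For every $\eta>0$, the game (2) has a unique Nash equilibrium $y$. If $K=\mathbb R^d$, then $y=\theta-\eta(I+\eta\widehat A)^{-1}\xi(\theta)$.*

*Proof.* Each objective is convex in the player's own variable. The equilibria are therefore the points $y\in K$ with
$$\langle\xi(\theta)+(\widehat A+\eta^{-1}I)(y-\theta),\,z-y\rangle\ge0\qquad\text{for all }z\in K. \tag{3}$$
Since $\widehat A$ is antisymmetric, this variational inequality is strongly monotone and has exactly one solution. ∎

**Secant PCGD** follows each solution of the local game by an extragradient correction.

> **Algorithm 1: one epoch of secant PCGD**
>
> **Input:** $\theta_0\in K$, radius $r$, step size $\eta$, integers $T,m\ge1$.
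>
> 1. Draw independent Haar-distributed $Q_1,\dots,Q_m\in SO(d)$ and set $\widehat A=\Pi\big(\frac1m\sum_l\widehat H(Q_l)\big)$.
> 2. For $k=0,\dots,T-1$, let $y_k$ be the equilibrium of (2) at $\theta_k$, and set $\theta_{k+1}=\operatorname{proj}_K(\theta_k-\eta\,\xi(y_k))$.
>
> **Output:** $\bar y=\frac1T\sum_ky_k$.

**Why not use the exact Hessian?** PCGD uses the off-diagonal blocks of $H(\theta_k)$ in place of $\widehat A$. On any discrete set, these blocks can be erased without changing $\xi$ there and with an arbitrarily small change in the bounds on $S$ (Lemma 7). Pointwise derivatives may thus say nothing about the interactions at the scale of a step. The secants in (1) measure them at that scale.

**Practical implementation.** An epoch takes $2T+1$ rounds and $2md+2T$ gradient evaluations. For $K=\mathbb R^d$, one factorization of $I+\eta\widehat A$ serves the whole epoch, after which a step costs $O(d^2)$ operations. In exact arithmetic, the total work is therefore also independent of the interactions.

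## 3 Theoretical Results

All proofs are in Appendix A.

**Definition 2 (Rounds).** In one round, an algorithm submits at most $N$ points of $\mathbb R^d$ and receives $\xi$ and all its existing derivatives at each of them. The points, and the final output, are arbitrary measurable functions of earlier answers and, for a randomized algorithm, of a random seed.

Our algorithms use only the values of $\xi$. Our lower bounds use $C^\infty$ games with $K=\mathbb R^d$.

We begin with the structural fact behind the method: on any ball, a monotone game is close to a zero-sum polymatrix game.

**Theorem 3 (Polymatrix approximation).** *Consider a game in $\mathcal G(0,\beta)$, a closed ball $B$ of radius $\rho$, and $0<s\le\rho$. There is a zero-sum polymatrix $A_B$ such that $\xi(\theta)=A_B\theta+u(\theta)+w(\theta)$ on $B$, where*
$$\operatorname{Lip}(u)\le C\beta\log(2d\rho/s),\qquad \sup_B|w|\le\beta s/\sqrt d.$$

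The next two theorems form our main result.

**Theorem 4 (Global convergence).** *There are absolute constants $C_0,C_1$ with the following property. Let $d\ge3$, and consider a game in $\mathcal G(\mu,\beta)$ with an equilibrium $\theta^*$ satisfying $|\theta_0-\theta^*|\le r$. Run Algorithm 1 with*
$$\eta=\frac1{C_0\,\beta\log(dT)}.$$
*With probability at least $1-e^{-md}$,*
$$\langle\xi(z),\bar y-z\rangle+\mu|\bar y-z|^2\le\frac{|\theta_0-z|^2+r^2}{2\eta T}\qquad\text{for all }z\in K. \tag{4}$$
*If $\mu>0$ and $0<\varepsilon\le1/2$, take $T=\lceil C_1\kappa\log(d\kappa)\rceil$ and restart each epoch from $\bar y$ with half the radius. This finds a point within $\varepsilon r$ of $\theta^*$ in*
$$O\big(\kappa\log(d\kappa)\log(1/\varepsilon)\big)$$
*rounds, with probability at least $1-\lceil\log_2(1/\varepsilon)\rceil e^{-md}$.*

For $\mu=0$, inequality (4) bounds the usual gap function on the ball of radius $r$ by $O(\beta r^2\log(dT)/T)$.

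**Theorem 5 (Optimality).** *There are absolute constants $c,d_0$ with the following property. Let $\kappa\ge8$ and $0<\varepsilon\le1/40$, and let $d\ge\max\{d_0,(\kappa/\varepsilon)^{24}\}$ be even. Consider a randomized algorithm with $N\le\exp(d^{1/4})$ that uses at most*
$$c\,\kappa\log d\,\log(1/\varepsilon)$$
*rounds. There is a two-player zero-sum game in $\mathcal G(\mu,\beta)$ with $|\theta^*|\le1$ on which its output is within $\varepsilon$ of $\theta^*$ with probability at most $1/d$.*

In this regime, for $2d\le N\le\exp(d^{1/4})$, the randomized round complexity is thus $\Theta(\kappa\log d\log(1/\varepsilon))$. The last theorem shows that the random basis cannot be replaced by any deterministic choice of polynomially many points.

**Theorem 6 (The cost of determinism).** *Let $100\le\kappa\le d^{1/3}$.*

*(a) Fix $a\ge1$, and let $d$ be even and sufficiently large in terms of $a$. Suppose a deterministic algorithm with $N\le d^a$ finds $\theta^*$ to within $1/40$ in every two-player game in $\mathcal G(\mu,\beta)$ with $|\theta^*|\le1$. Then it uses at least $c_a(\kappa^2d/\log d)^{1/3}$ rounds in the worst case, where $c_a>0$ depends only on $a$.*

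*(b) Given $|\theta_0-\theta^*|\le r$ and $0<\varepsilon\le1/2$, a deterministic algorithm with $N=2d$ finds $\theta^*$ to within $\varepsilon r$ in every game in $\mathcal G(\mu,\beta)$, using $O\big((\kappa^2d\log^2d)^{1/3}\log(1/\varepsilon)\big)$ rounds.*

PCGD itself has no global guarantee in terms of $S$ alone.

**Example 1.** Fix any $\eta>0$ and take $L^1=\frac12x^2+\frac2\eta xy$ and $L^2=\frac12y^2-\frac2\eta xy$, so that $S=I$. Each step of simultaneous gradient descent with step size $\eta$ multiplies the norm by $\sqrt{(1-\eta)^2+4}\ge2$. Apply Lemma 7 to the orbit of $(1,0)$. The result is a game in $\mathcal G(0.99,1.01)$ whose off-diagonal Hessian blocks vanish near every point of this orbit. PCGD with step size $\eta$ follows the same orbit and diverges.

We remark that a sign condition on $S$ is also needed for the local theorem of [1]. Its proof uses $S\succeq0$, which the local Nash property does not imply. For $L^1=L^2=\frac12(x^2+y^2)+2xy$, the origin is a strict Nash equilibrium, yet PCGD multiplies $(1,-1)$ by $(1-\eta)/(1-2\eta)>1$ for $0<\eta<1/2$.

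## 4 Conclusion

Strongly monotone games can be solved globally at a rate that does not depend on the strength or regularity of their competitive interactions. In high dimension the price is a factor $\Theta(\log d)$ in the number of rounds, and a zero-sum polymatrix model attains it. Without randomness the price is polynomial in $d$.

Several questions remain. Our method evaluates $2d$ gradients at the start of each epoch, and we do not know whether polylogarithmically many Hessians at random points could replace them. It also requires losses defined outside the constraint set. Finally, the two bounds in Theorem 6 differ by a factor $\log d$, and the hard games there are general-sum.

## References

1. J. Ma, A. Letcher, F. Schäfer, Y. Shi, A. Anandkumar. Polymatrix competitive gradient descent. arXiv:2111.08565, 2021.
2. F. Schäfer, A. Anandkumar. Competitive gradient descent. *NeurIPS*, 2019.
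3. G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody* 12, 1976.
4. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15, 2004.
5. I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.
6. R. D. C. Monteiro, B. F. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM J. Optim.* 22, 2012.
7. H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462, 2026.
8. A. Agafonov et al. Exploring Jacobian inexactness in second-order methods for variational inequalities. arXiv:2405.15990, 2024.
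9. F. John. Rotation and strain. *Comm. Pure Appl. Math.* 14, 1961.
10. N. J. Kalton. A remark on quasi-isometries. *Proc. Amer. Math. Soc.* 131, 2003.
11. E. Matoušková. Almost isometries of balls. *J. Funct. Anal.* 190, 2002.
12. H. M. Reimann. Ordinary differential equations and quasiconformal mappings. *Invent. Math.* 33, 1976.
13. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.
14. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
15. J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.* 194, 2022.
16. R. Jiang, A. Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. Preprint, 2024.
17. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.
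18. E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.
19. G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.
20. A. Bemporad, T. Tatarenko. Learning parametric monotone games. arXiv:2609.02494, 2026.

## A Proof of theoretical results

We use three classical facts.

- **(F1)** If $v$ is uniform on the unit sphere of a $k$-dimensional subspace, then $\mathbb P(|\langle v,p\rangle|>t|p|)\le2e^{-kt^2/2}$ for every vector $p$ and $t>0$.
- **(F2)** If $F:SO(d)^m\to\mathbb R$ is $\lambda$-Lipschitz for the $\ell_2$-sum of the Frobenius distances, then $\mathbb P(F\ge\mathbb EF+t)\le e^{-(d-2)t^2/(24\lambda^2)}$ under Haar measure [17, Theorem 5.17].
- **(F3)** A real Lipschitz function on a subset of a pseudometric space extends to the whole space with the same constant [18].

Symbols introduced in a subsection are local to it unless referred to explicitly.

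### A.1 Proof of Theorem 3

**Second differences.** Fix $x$ and put $D(p,q)=\langle\xi(x+p)-\xi(x+q),p-q\rangle$, which lies in $[0,\beta|p-q|^2]$. Let $Z=\xi(x+h)+\xi(x-h)-2\xi(x)$. Expanding gives, for every $p$,
$$\langle Z,p\rangle=\tfrac12D(h,-h)+2D(p,0)-D(p,h)-D(p,-h)\le2\beta|h|^2+2\beta|p|^2.$$
Taking $p$ in the direction of $Z$ with $|p|=|h|$ yields
$$|\xi(x+h)+\xi(x-h)-2\xi(x)|\le4\beta|h|. \tag{5}$$

**Smoothing.** Let $g$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. Put $\sigma=s/(2d)$ and $\xi_\sigma(x)=\mathbb E\,\xi(x+\sigma g)$. This field is $C^2$. Its Jacobian $H_\sigma$ has symmetric diagonal blocks and symmetric part $0\preceq S_\sigma\preceq\beta I$, so $\xi_\sigma$ also satisfies (5). By (5) and the symmetry of $g$,
$$|\xi-\xi_\sigma|\le2\beta\sigma\sqrt d=\beta s/\sqrt d.$$

Let $\varphi$ be the density of $\sigma g$. Under $\varphi$, the coordinates of $\nabla\log\varphi$ are independent and centered, with variance $\pi^2/\sigma^2$. Hence $\int|\partial_v\varphi|\le\pi|v|/\sigma$. Since $\|S-\frac\beta2I\|\le\frac\beta2$, we get $\|\partial_vS_\sigma\|\le2\beta|v|/\sigma$. The identity
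$$\partial_v\partial_{v'}\langle p,\xi_\sigma\rangle=\partial_v\langle p,S_\sigma v'\rangle+\partial_{v'}\langle p,S_\sigma v\rangle-\partial_p\langle v,S_\sigma v'\rangle$$
now shows that $H_\sigma$ is $(6\beta/\sigma)$-Lipschitz in operator norm.

**Comparing scales.** For a unit vector $v$, put $\Delta(x,t)=(\xi_\sigma(x+tv)-\xi_\sigma(x))/t$. Taylor's formula and (5) give
$$|\Delta(x,\sigma)-H_\sigma(x)v|\le3\beta,\qquad|\Delta(x,2t)-\Delta(x,t)|\le2\beta.$$
The pairs $\{x+tv,x'\}$ and $\{x'+tv,x\}$ have the same midpoint. Applying (5) to both gives
$$|\Delta(x,t)-\Delta(x',t)|\le8\beta\qquad\text{if }|x-x'|\le t.$$

Let $x_0$ be the center of $B$ and $k=\lceil\log_2(\rho/\sigma)\rceil$. For $x\in B$, go from scale $\sigma$ up to $2^k\sigma$ at $x$, move to $x_0$, and return to scale $\sigma$. This gives $\|H_\sigma(x)-H_\sigma(x_0)\|\le(4k+14)\beta$.

Let $A_B$ be the antisymmetric part of $H_\sigma(x_0)$, which is zero-sum polymatrix. Put $u(\theta)=\xi_\sigma(\theta)-A_B\theta$ and $w=\xi-\xi_\sigma$. Then $\|\nabla u\|\le(4k+15)\beta$ on $B$. ∎

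### A.2 Proof of Theorem 4

**Accuracy of the fit.** Apply Theorem 3 to the ball $B$ of radius $4r$ about $\theta_0$, with $s=r/\sqrt T$. Let $\lambda=O(\beta\log(dT))$ be the resulting bound on $\operatorname{Lip}(u)$. Formula (1) is exact on linear fields, so
$$\widehat H(Q)=A_B+U(Q)Q^\top+W(Q)Q^\top. \tag{6}$$
Here $\|W(Q)\|_F\le\beta s/r\le\beta$. The columns of $U(Q)$ are $\bar u(q_j)$, where
$$\bar u(q)=\frac{u(\theta_0+rq)-u(\theta_0-rq)}{2r}$$
is odd and $\lambda$-Lipschitz on the unit ball.

For unit vectors $a,b$, the function $\langle a,U(Q)b\rangle=\sum_jb_j\langle a,\bar u(q_j)\rangle$ is $\lambda$-Lipschitz in $Q$. It has mean zero, because each $q_j$ is uniform on the sphere. The operator norm is at most twice the maximum over $a,b$ in a $\frac14$-net of size at most $9^d$. By (F2) and $d-2\ge d/3$,
$$\mathbb P\big(\|U(Q)\|\ge2t\lambda\big)\le81^de^{-dt^2/72}.$$
Integrating this tail gives $\mathbb E\exp(d\|U(Q)\|/\lambda)\le e^{Cd}$. By independence and Markov's inequality, $\frac1m\sum_l\|U(Q_l)\|\le(C+1)\lambda$ with probability at least $1-e^{-md}$.

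On this event, $\|\widehat A-A_B\|=O(\lambda)$. Define $E(x,y)=\xi(y)-\xi(x)-\widehat A(y-x)$. For $C_0$ large enough,
$$\eta\,|E(x,y)|\le\max\{|y-x|,\ r/\sqrt T\}\qquad\text{for all }x,y\in B. \tag{7}$$

**One step.** Write $\theta,y,\theta^+$ for $\theta_k,y_k,\theta_{k+1}$. The projection property and (3) give, for $z\in K$,
$$\langle\eta\xi(y)+\theta^+-\theta,\,z-\theta^+\rangle\ge0,\qquad\langle\eta\xi(y)-\eta E(\theta,y)+y-\theta,\,\theta^+-y\rangle\ge0.$$
Add these and use $2\eta|E||\theta^+-y|\le\eta^2|E|^2+|\theta^+-y|^2$ to obtain
$$2\eta\langle\xi(y),y-z\rangle\le|\theta-z|^2-|\theta^+-z|^2-|y-\theta|^2+\eta^2|E(\theta,y)|^2.$$
Whenever the pair $(\theta,y)$ satisfies the inequality in (7), it follows that
$$2\eta\langle\xi(y),y-z\rangle\le|\theta-z|^2-|\theta^+-z|^2+r^2/T. \tag{8}$$
Next, add $\langle\xi(\theta^*),y-\theta^*\rangle\ge0$ to (3) with $z=\theta^*$. Antisymmetry of $\widehat A$ and Cauchy–Schwarz give
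$$|y-\theta^*|\le|\theta-\theta^*|+\eta|E(\theta^*,\theta)|. \tag{9}$$

**Induction.** We claim that $|\theta_k-\theta^*|^2\le(1+k/T)r^2$. If this holds at step $k$, then $\theta_k\in B$. By (7) and (9), $|y_k-\theta^*|\le2\sqrt2\,r$, so $y_k\in B$ and (8) applies. Its left side is nonnegative for $z=\theta^*$, which proves the claim at step $k+1$.

Now sum (8) over $k$. The inequality $\langle\xi(y_k),y_k-z\rangle\ge\langle\xi(z),y_k-z\rangle+\mu|y_k-z|^2$ and convexity give (4).

Taking $z=\theta^*$ in (4) gives $|\bar y-\theta^*|^2\le r^2/(\mu\eta T)$. This is at most $r^2/4$ once $T\ge4C_0\kappa\log(dT)$, which holds for the stated $T$ if $C_1$ is large. A union bound over the epochs completes the proof. ∎

### A.3 Hiding interactions

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $r>0$ and $k\ge1$, put
$$\chi_{r,k}(v)=\chi\big(1+k^{-1}\log(|v|/r)\big),\qquad\chi_{r,k}(0)=1.$$
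This smooth function equals $1$ for $|v|\le re^{-k}$ and $0$ for $|v|\ge r$. Its gradient and Hessian have norms at most $C/(k|v|)$ and $C/(k|v|^2)$. Suppose $R(0)=0$, $\nabla R(0)=0$, and $\|\nabla^2R\|\le M$ on the ball of radius $r$. The product rule gives
$$\|\nabla^2(\chi_{r,k}R)-\chi_{r,k}\nabla^2R\|\le CM/k. \tag{10}$$

**Lemma 7.** *Let a $C^\infty$ game satisfy $aI\preceq S\preceq bI$ with $a\le1\le b$. Let $\mathcal Q$ be a locally finite set, $\mathcal U$ a neighborhood of $\mathcal Q$, and $\zeta>0$. There is a $C^\infty$ game that agrees with the given one outside $\mathcal U$, has symmetric part between $(a-\zeta)I$ and $(b+\zeta)I$, and has simultaneous gradient $\xi(q)+\theta-q$ near each $q\in\mathcal Q$.*

*Proof.* Choose disjoint closed balls of radii $r_q\le1$ about the points $q$, inside $\mathcal U$. On the ball about $q$, define
$$R^i(\theta)=L^i(\theta)-L^i(q^i,\theta^{-i})-\langle\xi^i(q),\theta^i-q^i\rangle-\tfrac12|\theta^i-q^i|^2.$$
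This function and its gradient vanish at $q$. The $i$-th block row of its Hessian is that of $H-I$.

Replace $L^i$ by $L^i-\chi_qR^i$, where $\chi_q(\theta)=\chi_{r_q,k_q}(\theta-q)$. The simultaneous gradient then has the required form near $q$. By (10), the new game Hessian is within $\zeta$ of $(1-\chi_q)H+\chi_qI$ when $k_q$ is large. ∎

### A.4 Proof of Theorem 5

We hide a bilinear chain of strength $\log d$ by turning each link on slowly between the scales $d^{-1/3}$ and $d^{-1/6}$.

**The game.** Rescale the losses so that $\beta=2$ and $\mu=2/\kappa$. Set
$$\nu=2\mu\le\tfrac12,\qquad\delta=d^{-1/3},\qquad m=\lfloor d^{1/12}\rfloor,\qquad\Lambda=c_0\log d.$$
The constant $c_0$ is fixed below, and $d_0$ is chosen afterwards. In particular $\Lambda\ge1$. We use throughout that $\kappa/\varepsilon\le d^{1/24}$.

Let $h(s,t)=st\,\chi_{\sqrt\delta,\,(\log d)/6}(s,t)$. This function equals $st$ on the disc of radius $\delta$ and vanishes outside the disc of radius $\sqrt\delta$. By (10),
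$$\|\nabla^2h\|\le C,\qquad|h_{ss}|,\,|h_{tt}|\le C/\log d.$$
Fix $c_0$ so that $\Lambda|h_{ss}|,\ \Lambda|h_{tt}|\le1/8$. Let $\psi$ be smooth, with $\psi(t)=t^2/2$ for $|t|\le\sqrt\delta$, with $0\le\psi''\le1$, and with $\psi''(t)=0$ for $|t|\ge2\sqrt\delta$.

Write $\theta=(x,y)\in\mathbb R^{d/2}\times\mathbb R^{d/2}$. Draw two independent uniformly random orthonormal families, $v_1,v_3,\dots$ in the $x$-space and $v_2,v_4,\dots$ in the $y$-space. Put
$$V=(v_1,\dots,v_m),\qquad z=V^\top\theta,\qquad\omega=\sqrt{1+|\theta|^2},\qquad\varsigma_j=(-1)^{j+1}.$$
Define $q=e^{-\gamma}$ by $2\sinh\gamma=\nu/\Lambda$. Let $\bar z_j=aq^j$ for $1\le j\le m$, with $a>0$ chosen so that $|\bar z|=1/2$. The losses are $L^1=f$ and $L^2=-f$, where
$$\begin{aligned}f(\theta)={}&\tfrac12(|x|^2-|y|^2)-\Lambda az_1+(1-\nu)\sum_{j=1}^m\varsigma_j\Big[\omega^2\psi\Big(\frac{z_j}\omega\Big)-\frac{z_j^2}2\Big]\\&+\Lambda\sum_{j=1}^{m-1}\varsigma_j\Big[z_jz_{j+1}-\omega^2h\Big(\frac{z_j}\omega,\frac{z_{j+1}}\omega\Big)\Big].\end{aligned} \tag{11}$$
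The factor $\omega$ keeps the chain hidden from queries of arbitrarily large norm.

**Curvature.** Write $f=f_0+F$, where $f_0$ is quadratic, $F=\omega^2\Psi(u)$, $u=z/\omega$, and
$$\Psi(u)=(1-\nu)\sum_j\varsigma_j\psi(u_j)-\Lambda\sum_j\varsigma_jh(u_j,u_{j+1}).$$
We have $|u|\le1$. The Hessian of each summand vanishes unless its arguments have size at most $2\sqrt\delta$. Hence
$$|\Psi|,\ |\nabla\Psi|,\ |\nabla^2\Psi\,u|\ \le\ \vartheta:=Cm\Lambda\sqrt\delta=O(d^{-1/12}\log d),$$
and $\vartheta\le\mu\varepsilon/16$ for large $d$.

With $\mathbf n=\theta/\omega$ and $p=2\Psi-\langle u,\nabla\Psi\rangle$, differentiation gives
$$\nabla F=\omega(V\nabla\Psi+p\mathbf n),$$
$$\begin{aligned}\nabla^2F={}&(V\nabla\Psi+p\mathbf n)\mathbf n^\top+p(I-\mathbf n\mathbf n^\top)\\&+\big[V\nabla^2\Psi+\mathbf n(\nabla\Psi-\nabla^2\Psi\,u)^\top\big](V^\top-u\mathbf n^\top).\end{aligned}$$
Thus $|\nabla F|\le4\vartheta\omega$ and $\|\nabla^2F-V\nabla^2\Psi V^\top\|\le12\vartheta\le\mu$.

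In a zero-sum game, $S=\operatorname{diag}(\nabla_{xx}f,-\nabla_{yy}f)$. Consecutive $v_j$ belong to opposite players, so the mixed derivatives of the links do not enter $S$. Up to an error of norm $\mu$, the matrix $S$ is therefore the identity on the orthogonal complement of the $v_j$, and it has each $v_j$ as an eigenvector with eigenvalue
$$\nu+(1-\nu)\psi''(u_j)+t_j,\qquad|t_j|\le\tfrac14.$$
The term $t_j$ comes from $h$. It vanishes unless $|u_j|\le\sqrt\delta$, in which case $\psi''(u_j)=1$. These eigenvalues thus lie in $[2\mu,5/4]$, and the game belongs to $\mathcal G(\mu,2)$.

**The equilibrium.** At $\theta=Vz$, the simultaneous gradient of the quadratic part lies in the span of the $v_j$. Its coordinates are
$$\nu z_j+\Lambda(z_{j+1}-z_{j-1})-\Lambda a\mathbf 1_{j=1},\qquad z_0=z_{m+1}=0.$$
At $z=\bar z$ they all vanish except the last, which has size $\Lambda aq^{m+1}\le\Lambda q^m$. Since $\gamma\ge\nu/(3\Lambda)$, we have $\Lambda q^m\le\mu\varepsilon/2$ for large $d$. Strong monotonicity gives
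$$|\theta^*-V\bar z|\le|\xi(V\bar z)|/\mu\le(\Lambda q^m+8\vartheta)/\mu\le\varepsilon. \tag{12}$$
In particular, $|\theta^*|\le1$.

**One direction per round.** Let the algorithm use $T\le c\kappa\log d\log(1/\varepsilon)$ rounds, so that $T<m$ for large $d$. Regard its output $\hat\theta$ as a query in round $T+1$.

Let $f^{(t)}$ be (11) with all summands of index $j\ge t$ deleted. Of the random vectors, it depends only on $v_1,\dots,v_t$. It equals $f$ near every point satisfying
$$|z_j|\le\delta\omega/2\qquad\text{for all }j\ge t. \tag{13}$$

Consider the auxiliary run in which round $t$ is answered using $f^{(t)}$. Its queries in round $t$ are determined by the seed and $v_1,\dots,v_{t-1}$. Conditionally on these, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d/4$. By (F1), every query satisfies (13) for its round, except with probability at most
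$$2(T+1)\,mN\,e^{-d^{1/3}/32}\le1/d.$$
Outside this exceptional event, induction on $t$ shows that the true and auxiliary runs coincide.

Suppose that we are outside the exceptional event and $|\hat\theta-\theta^*|\le\varepsilon$. Then $|\hat\theta|\le1$. By (13), the projection of $\hat\theta$ onto the span of $v_{T+1},\dots,v_m$ has norm at most $\delta\sqrt m\le\varepsilon$. Together with (12), this gives
$$\tfrac14(q^{2T}-q^{2m})\le\sum_{j>T}\bar z_j^2\le9\varepsilon^2.$$
Since $q^m\le\varepsilon$, we get $q^{2T}\le37\varepsilon^2\le\varepsilon$. As $2\gamma\le\nu/\Lambda$,
$$T\ge\frac\Lambda\nu\log\frac1\varepsilon=\frac{c_0}4\,\kappa\log d\,\log\frac1\varepsilon.$$
This is impossible for $c=c_0/8$. The success probability averaged over $V$ is therefore at most $1/d$, and the same holds for some fixed $V$. ∎

### A.5 Proof of Theorem 6(a)

Against a deterministic algorithm, the hidden directions can be chosen almost orthogonal to all differences of queries. This allows a much stronger chain to be hidden.

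**Parameters.** Rescale so that $\beta=3$ and $\mu=3/\kappa$, and take $N=d^a$. Put
$$\nu=12\mu\le\tfrac12,\qquad\alpha^2=\frac{24\log(Nd)}d,\qquad T=\lfloor c(\kappa/\alpha)^{2/3}\rfloor,\qquad m=3T,$$
$$\lambda=\frac{\nu-\sinh^2(1/(2T))}{2\sinh(1/T)}\le\frac{18T}\kappa.$$
Since $\kappa\le d^{1/3}$, we have $T/\kappa\to\infty$ and $\alpha^2T\kappa\to0$ as $d\to\infty$, uniformly in $\kappa$. Also $\alpha^2T^3\le c^3\kappa^2$. For small $c$ and large $d$, it follows that $\lambda\ge1$, $m\le d/4$, $\alpha\sqrt m\le1/80$, and
$$4\alpha\sqrt m\,(\nu^{-1/2}+1+4\lambda)\le\tfrac13. \tag{14}$$
We show that $T$ rounds do not suffice.

**A family of games.** For $z\in\mathbb R^m$ set $z_0=z_{m+1}=0$. Define $(Dz)_j=z_j-z_{j-1}$ for $1\le j\le m+1$, and $(Jz)_j=z_{j+1}-z_{j-1}$ for $1\le j\le m$. Let
$$M=-(1-\nu)I+\tfrac14D^\top D+\lambda J.$$
This matrix is tridiagonal.

Let $V=(v_1,\dots,v_m)$ have orthonormal columns in $\mathbb R^{d/2}$, and let $P=I-VV^\top$. Let $\phi:\mathbb R^{d/2}\to\mathbb R^m$ be smooth, with $\phi(0)=0$ and $4\alpha$-Lipschitz components. For a number $b$ fixed below, define
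$$F(p)=VM\big(V^\top p-\phi(Pp)\big)-bv_1,$$
$$L^1=\tfrac12|x|^2+\langle x,F(y)\rangle,\qquad L^2=\tfrac12|y|^2+\langle y,F(x)\rangle. \tag{15}$$
The simultaneous gradient is $\xi=(x+F(y),\,y+F(x))$.

**Curvature.** Let $M_s$ be the symmetric part of $M$, and put
$$\mathcal E(z)=\langle z,(I+M_s)z\rangle=\nu|z|^2+\tfrac14|Dz|^2.$$
We have $(\nu-1)I\preceq M_s\preceq\nu I$, so $I-M_s\succeq\frac13(I+M_s)$.

For a direction $(p,p')$, write $z=V^\top p$ and $w=Pp$, and define $z',w'$ likewise. Without the term $\phi$, the quadratic form of $S$ is
$$|w|^2+|w'|^2+\tfrac12\mathcal E(z+z')+\tfrac12\langle z-z',(I-M_s)(z-z')\rangle.$$
It is at least $|w|^2+|w'|^2+\frac13(\mathcal E(z)+\mathcal E(z'))$ and at most $2(|p|^2+|p'|^2)$.

Both $|Jz|$ and $|D^\top Dz|$ are at most $2|Dz|$. Hence $|M^\top z|\le(\nu^{-1/2}+1+4\lambda)\sqrt{\mathcal E(z)}$. By (14), the term $\phi$ changes the quadratic form by at most
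$$4\alpha\sqrt m\,\big(|M^\top z||w'|+|M^\top z'||w|\big)\le\tfrac16\big(\mathcal E(z)+\mathcal E(z')+|w|^2+|w'|^2\big).$$
Every game (15) therefore satisfies $2\mu I\preceq S\preceq\frac94I$.

**The equilibrium.** The rows of $I+M$ correspond to the recurrence
$$(\lambda-\tfrac14)z_{j+1}+(\nu+\tfrac12)z_j-(\lambda+\tfrac14)z_{j-1}=0.$$
By the choice of $\lambda$, one characteristic root is $q=e^{-1/T}$. The other root $q'$ satisfies $|qq'|=(\lambda+\frac14)/(\lambda-\frac14)\ge1$. The solution
$$\tau_j=q^j-q^{m+1}(q')^{j-m-1}$$
has $\tau_{m+1}=0$ and $|\tau_j-q^j|\le q^jq^{2(m+1-j)}$ for $0\le j\le m$. Consequently $\sum_{j=1}^m\tau_j^2\le2T$, and $\tau_j\ge e^{-2}(1-e^{-2})>1/9$ for $T<j\le2T$.

Set
$$b=\frac{(\lambda+\frac14)\tau_0}{2\sqrt T},\qquad x^*=\frac1{2\sqrt T}\sum_{j=1}^m\tau_jv_j.$$
Since $\phi(Px^*)=0$, the equilibrium is $\theta^*=(x^*,x^*)$, and $|\theta^*|\le1$. The projection of $x^*$ onto the span of $v_{T+1},\dots,v_{2T}$ has norm at least $1/18$.

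**The adversary.** We choose $V$ and $\phi$ during the run. Count the output as a query in round $T+1$. Let $X_t\subset\mathbb R^{d/2}$ consist of $0$ and both components of every query in rounds up to $t$. For $t>T+1$, let $X_t=X_{T+1}$. These sets have at most $Nd$ points.

Write $P_t=I-\sum_{j\le t}v_jv_j^\top$ and $\alpha_t=\alpha(1-\alpha^2)^{-t/2}$. We maintain functions $\varphi_1,\dots,\varphi_t$ on $X_t$ such that
$$|\varphi_j(p)-\varphi_j(p')|\le\alpha_t\,|P_t(p-p')|\qquad(p,p'\in X_t). \tag{16}$$
At stage $t=1,\dots,m$, once $X_t$ is known, do the following.

1. Extend $\varphi_1,\dots,\varphi_{t-1}$ to $X_t$ by (F3), keeping the constant $\alpha_{t-1}$ for the pseudometric $|P_{t-1}(p-p')|$.
2. Choose a unit vector $v_t$ in the range of $P_{t-1}$ with $|\langle v_t,p-p'\rangle|\le\alpha|P_{t-1}(p-p')|$ for all $p,p'\in X_t$. It exists by (F1), because $2(Nd)^2e^{-d\alpha^2/8}<1$.
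3. Set $\varphi_t(p)=\langle v_t,p\rangle$ on $X_t$.

Step 2 gives $|P_t(p-p')|\ge\sqrt{1-\alpha^2}\,|P_{t-1}(p-p')|$ on $X_t$, so (16) is preserved. Values already assigned never change.

At the end, $\alpha_m\le2\alpha$. By (16), each $\varphi_j$ defines a $2\alpha$-Lipschitz function on the finite set $PX_m$. Make it constant on sufficiently small balls about these points, extend it by (F3), and mollify at a still smaller scale. This gives a smooth $4\alpha$-Lipschitz function $\phi_j$ with $\phi_j(Pp)=\varphi_j(p)$ on $X_m$. In particular $\phi_j(0)=0$.

For $p\in X_t$ and $j\ge t$, step 3 ensures that $\langle v_j,p\rangle-\phi_j(Pp)=0$. Since $M$ is tridiagonal, $F(p)$ depends only on $v_1,\dots,v_t$ and $\varphi_1(p),\dots,\varphi_{t-1}(p)$. So the final value of $\xi$ at each query in round $t$ is already determined at stage $t$. The adversary answers with this value, with Jacobian $I$, and with all higher derivatives zero.

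**Conclusion.** If $p\in X_{T+1}$ and $|p|\le2$, its projection onto the span of $v_{T+1},\dots,v_{2T}$ has norm at most $2\alpha\sqrt T\le1/40$. Thus $|p-x^*|\ge\frac1{18}-\frac1{40}>\frac1{40}$. The same holds if $|p|>2$. All queries and the output are therefore farther than $1/40$ from $\theta^*$.

Apply Lemma 7 to the set of queries, with $\zeta=\mu$ and a neighborhood whose closure avoids $\theta^*$. The resulting game lies in $\mathcal G(\mu,3)$, has equilibrium $\theta^*$, and agrees with every answer given. The algorithm fails on it. ∎

### A.6 Proof of Theorem 6(b)

It suffices to halve the radius in $O(T)$ rounds, where $T=\lceil C_2(\kappa^2d\log^2d)^{1/3}\rceil$.

Apply Theorem 3 to the ball $B$ of radius $5\sqrt d\,r$ about $\theta_0$, with $s=r/\sqrt T$. For $\ell=C\beta\log(dT)$ with $C$ large enough,
$$|\xi(y)-\xi(x)-A_B(y-x)|\le\ell\max\{|y-x|,s\}\qquad(x,y\in B). \tag{17}$$
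Initialize $\widehat A=\Pi\widehat H(I)$, using the standard basis. Bounding the columns in (6) gives $\|\widehat A-A_B\|_F\le\ell\sqrt d$. Put $\Lambda=\mu T/4$ and $\eta=1/\Lambda$. Since $\kappa\le d^{1/3}$, a large absolute $C_2$ ensures $\Lambda\ge2\ell$.

At the current point $\theta$, solve the local game for $y$, and compute $h=y-\theta$ and $E=E(\theta,y)$ as in A.2. If $|E|\le\Lambda\max\{|h|,s\}$, *accept* the step and make the extragradient update. Otherwise *reject* it, keep $\theta$, and set
$$\widehat A\leftarrow\widehat A+\frac\Lambda2\,\Pi\Big(\frac{Eh^\top}{|E||h|}\Big).$$
Stop after $T$ accepted steps and return the average $\bar y$ of the accepted points $y$.

We show by induction that $|\theta-\theta^*|\le\sqrt2\,r$ and $\|\widehat A-A_B\|_F\le\ell\sqrt d$ throughout. Under these bounds, (9) and (17) give
$$|y-\theta_0|\le r+\sqrt2\,r+(1+\sqrt d)\,r\le5\sqrt d\,r,$$
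so $y\in B$. An accepted step satisfies (8), which maintains the first bound as in A.2.

At a rejected step, (17) and $\ell\le\Lambda/2$ imply
$$\Big\langle\frac E{|E|},\,(A_B-\widehat A)\frac h{|h|}\Big\rangle\ge\frac\Lambda2.$$
Since $\Pi$ is an orthogonal projection fixing $A_B-\widehat A$, the update decreases $\|A_B-\widehat A\|_F^2$ by at least $\Lambda^2/2-\Lambda^2/4=\Lambda^2/4$. This maintains the second bound. It also limits the number of rejected steps to
$$\frac{4d\ell^2}{\Lambda^2}=\frac{64\,d\ell^2}{\mu^2T^2}=O(T).$$

Summing (8) over the accepted steps with $z=\theta^*$ gives $\mu|\bar y-\theta^*|^2\le\Lambda r^2/T=\mu r^2/4$. Restarting $\lceil\log_2(1/\varepsilon)\rceil$ times completes the proof. ∎
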